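\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\al{\alpha}
\def\be{\beta}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\De}{\Delta}
\newcommand{\Si}{\Sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Pressure and extinction: what a patient principal can impose on a large population of imitators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the undiscounted long-run problem of a principal who controls the payoffs of $N$ imitating players in Kolokoltsov's game of pressure and resistance. We assume that the payoff vector of the small players depends only on the principal's action and ranges over a convex set, that she revises this action with a fixed period, and that all strategies start with positive shares. A finite population can lose strategies for ever, and the principal can influence the order of these losses. We prove that, for generic payoffs and large $N$, the sets of strategies that she can keep alive form a simplicial complex with an explicit finite-dimensional description. For horizons $n$ with $\log N\ll n\le e^{o(N)}$ her optimal average reward then converges to the ergodic value of the kinetic equation on this complex. If $n\to\infty$ first, the limit is the best reward at a rest point in the complex. Both limits can differ from the long-run value of the kinetic model. When the payoff vectors form a segment with no ties at its ends, she can impose exactly those strategies that no pure strategy dominates. For affine payoffs on a polytope of controls, checking our criterion for a single strategy is NP-complete.
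\end{abstract}

\section{Introduction}

\subsection{Aims and content of the paper}

In the game of pressure and resistance \cite{Ko17}, a principal influences the payoffs of $N$ small players, who meet in pairs and copy the better strategy. For a fixed horizon, or with discounting, her optimal reward converges as $N\to\infty$ to that of a controlled kinetic equation \cite[Section 3.1]{Ko17}. That section closes by asking how the turnpikes of the kinetic problem appear in the game with $N$ players.

The kinetic equation never loses a strategy in finite time. The Markov chain does, and a strategy that nobody uses cannot be copied again. This suggests the following question. \emph{If the principal uses extinctions deliberately, which distributions of strategies can she make permanent, and how much can she earn in the long run?}

We answer it for payoffs $R_i(b)$ that depend only on the control $b$ and fill a convex set $K\subset\R^d$. The principal revises $b$ at times $0,\tau,2\tau,\dots$, and the initial distribution is interior. From $K$ we construct two simplicial complexes $\De^-\subset\De^+$ on the set of strategies. They coincide for almost every translate of $K$ (Theorem \ref{thgeneric}). Writing $\De$ for the common complex in this generic case, we obtain the following.

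\begin{itemize}
\item Under every policy, the support of the population belongs to $\De$ after a time of order $\log N$, with probability tending to one. Conversely, in such a time the principal can bring the population close to any distribution with support in $\De$ and keep it there (Theorem \ref{thsurvive}).
\item For horizons much longer than $\log N$ and subexponential in $N$, her optimal average reward converges to the best long-run average of the kinetic problem with a \emph{free} initial point supported in $\De$. If the horizon tends to infinity before $N$ does, only the rest points supported in $\De$ count (Theorem \ref{thvalue}).
\end{itemize}

For non-generic $K$ the two complexes give lower and upper bounds. Section \ref{secvalue} also compares these limits with the kinetic prediction and extends some of the results to payoffs that depend weakly on the distribution. Section \ref{secsingle} deals with imposing a single strategy. If $K$ is a segment with no ties at its ends, the criterion reduces to the absence of a dominating pure strategy (Theorem \ref{thone}). With many instruments it is NP-complete (Theorem \ref{thhard}). The auxiliary lemmas are proved in the Appendix. The main one is a law of large numbers for the logarithms of the occupation numbers, which holds up to the moment of extinction and uniformly over all feedback policies.

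Three directions are left open. (1) For a principal who reacts to every single jump, the main lemma is false (Remark \ref{remcont}). (2) We do not treat a strong dependence of the payoffs on the distribution. (3) We do not compute the value at the borderline horizons $c\log N$ and $e^{cN}$.

\subsection{Related work on long horizons and on steering}

Laws of large numbers for centrally controlled populations are proved in \cite{GaGaLe}, \cite{Ko17} and in the monograph \cite{KoMa}, whose Section 3.5 takes up undiscounted problems from the turnpike point of view. For uncontrolled dynamics, \cite{BeWe} gives exponential estimates for deviations from the kinetic solution and for exit times. Our Lemma \ref{lemtrack} is an estimate of this standard type.

When the payoffs do not depend on the distribution, the kinetic problem is that of playing against a replicator learner. Deng, Schneider and Sivan \cite{DeScSi} described play against mean-based learners by a control problem for the cumulative payoffs, and we use the same state variable. Zhang, Du and Dong \cite{ZhDuDo} found the criterion for controllability of a single learner inside the simplex, which corresponds to our notion of a strictly balanced set. Approximating the optimal reward against such learners is NP-hard \cite{AsDaRa}, \cite{Ov}. In all these models no strategy is lost irreversibly. Our hardness result concerns a question that is easy for the replicator equation, where a strategy can be made to take over at an exponential rate exactly when a system of linear inequalities is solvable.

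The description of populations of size $N^{y}$ by piecewise linear exponents $y$ on the time scale $\log N$ comes from population genetics and adaptive dynamics. See \cite{DuMa}, \cite{ChMeTr}, and \cite{EsKr} for a periodic environment. There the environment is given, while we need estimates that no feedback can defeat. The idea of timing successive treatments so as to exploit stochastic extinction is known in oncology as extinction therapy or two-strike therapy \cite{Gat}, \cite{Pat}. The complexity of controlling many identical agents is studied in \cite{Ber}, for agents that do not interact.

To our knowledge, neither the sets of strategies that a controller can preserve in a finite imitating population, nor the resulting limits of the optimal reward, have been determined before.

\subsection{Informal description of the mechanism}
\label{secinformal}

Suppose that there are three strategies, and that the principal can offer the payoff vector $u=(3,1,0)$, the vector $v=(0,1,3)$, or any mixture of them. She would like everybody to use strategy $2$. In the kinetic model this is impossible, because $x_2^2/(x_1x_3)$ decays like $e^{-t}$ under every control.

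With $N$ players, let her apply $u$ for the time $s\log N$. The expected sizes of groups $2$ and $3$ are then roughly $N^{1-2s}$ and $N^{1-3s}$. For $1/3<s<1/2$ group $3$ has disappeared, while group $2$ is still large. Now let her switch to $v$. Strategy $2$ is the best of those that remain, and it takes over.

In general, a strategy dies when its cumulative payoff falls behind that of the best \emph{surviving} strategy by about $\log N$. The principal must push each unwanted strategy past this threshold without pushing a wanted one past it. The lags accumulated at one stage carry over to the next, so both the order of the eliminations and the sizes of the payoffs matter.

\section{What the principal can keep alive}

\subsection{Setting}

Let $D=\{1,\dots,d\}$, $d\ge2$, be the set of strategies of a small player, and let $\Si_d$ be the simplex of distributions on $D$, with vertices $e_1,\dots,e_d$. The control $b$ belongs to a compact convex subset $U$ of a Euclidean space. Unless stated otherwise, we assume that
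\[
R:U\to\R^d \text{ is continuous and } K=R(U) \text{ is convex}.
\]
Convexity holds, for instance, if $R$ is affine in $b$, or affine in a single detection probability $p(b)$. Fix $M\ge1$ with $|R_i(b)-R_j(b)|\le M$ for all $i,j,b$.

Let $N_i(t)$ be the number of players using strategy $i$, and put $X_N(t)=(N_i(t)/N)_{i\in D}$. Under the control $b$ this is the Markov chain of \cite{Ko17}, with the meeting rate absorbed in $R$. Its generator is
\begin{equation}
\label{eqgen}
L_{b,N}f(x)=N\sum_{i,j}x_ix_j\,(R_j(b)-R_i(b))^+\left[f\Big(x+\frac{e_j-e_i}{N}\Big)-f(x)\right].
\end{equation}
The period $\tau>0$ is fixed. A \emph{policy} chooses at each time $k\tau$, on the basis of the past, a control $b_k$, and $b(t)=b_k$ on $[k\tau,(k+1)\tau)$. The initial states $x(N)$ converge to a point $x$ with positive coordinates. The support of $X_N(t)$ can only shrink. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

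The kinetic equation and its solution are
\begin{equation}
\label{eqkin}
\dot x_i=x_i\sum_jx_j(R_i(b)-R_j(b)),\qquad
x_i(t)=\frac{x_i(0)e^{Z_i(t)}}{\sum_jx_j(0)e^{Z_j(t)}},
\end{equation}
where $Z(t)=\int_0^tR(b(s))\,ds$ is the vector of cumulative payoffs. For $z\in\R^d$ and $i\in A\subset D$ we put
\[
h_i^A(z)=\max_{k\in A}z_k-z_i,\qquad \osc_Az=\max_{i\in A}h_i^A(z),
\]
and call $h_i^A(z)$ the \emph{lag} of $i$ in $A$. For distributions $y,y'$ with the same support $S$ let $\dist(y,y')=\osc_S(\log y-\log y')$. For different supports let $\dist(y,y')=\infty$.

\subsection{Elimination plans}

A \emph{plan} consists of sets $D=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_m$, where $m\ge0$, times $0=t_0\le t_1\le\dots\le t_m$, and points $z^0=0,z^1,\dots,z^m$ of $\R^d$, such that for $l=1,\dots,m$
\begin{equation}
\label{eqplan1}
z^l-z^{l-1}\in(t_l-t_{l-1})K,
\end{equation}
\begin{equation}
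\label{eqplan2}
h_i^{A_{l-1}}(z^l)\le1\ \text{ for } i\in A_l,\qquad
h_i^{A_{l-1}}(z^l)\ge1\ \text{ for } i\in A_{l-1}\setminus A_l.
\end{equation}
We call the members of $A_l$ the \emph{survivors} of step $l$, and those of $A_{l-1}\setminus A_l$ its \emph{victims}. A plan is \emph{strict} if all the inequalities in \eqref{eqplan2} are strict. It is \emph{tight} if the lags of all victims equal $1$.

Three consequences of the definition will be used repeatedly. If $m\ge1$, then $t_1>0$. The maximum of $z^l$ over $A_{l-1}$ is attained in $A_l$. Finally, let $z(t)$ be the linear interpolation of the points $(t_l,z^l)$. Then for $i\in A_{l-1}$ the function $h_i^{A_{l-1}}(z(t))$ is convex on $[t_{l-1},t_l]$ and does not exceed $1$ at $t_{l-1}$.

A nonempty set $A\subset D$ is \emph{balanced} if some $v\in K$ is constant on $A$. It is \emph{strictly balanced} if there is $r>0$ such that every $w\in\R^A$ with $\osc_Aw\le r$ is, up to an additive constant, the restriction of some $v\in K$. Singletons are strictly balanced, and both properties pass to nonempty subsets. Define
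\[
\begin{aligned}
\De^+(K)&=\{S\ne\emptyset:\ S\subset A_m \text{ for a plan with } A_m \text{ balanced}\},\\
\De^-(K)&=\{S\ne\emptyset:\ S\subset A_m \text{ for a strict plan with } A_m \text{ strictly balanced}\}.
\end{aligned}
\]
Both families are simplicial complexes, that is, they are closed under taking nonempty subsets. For a complex $\De$ put $|\De|=\{y\in\Si_d:\supp y\in\De\}$. This is a union of closed faces, and it is invariant under \eqref{eqkin}.

We call $K$ \emph{regular} if $\De^-(K)=\De^+(K)$. Regularity can fail, for example when all the payoffs coincide. The next result shows that this is exceptional, whatever the dimension of $K$.

\begin{theorem}
\label{thgeneric}
(i) If $K$ is regular, then all compact convex sets sufficiently close to $K$ in the Hausdorff metric are regular and have the same complex.

(ii) For every compact convex $K$, the set of $c\in\R^d$ for which $K+c$ is not regular is closed and has Lebesgue measure zero.
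\end{theorem}

\begin{proof}
(i) Strict plans persist under small perturbations of $K$. So does strict balance, since a convex set close to one containing a ball contains a smaller concentric ball. Together with Lemma \ref{lemplans}(iv), this gives, for $K'$ close to $K$,
\begin{equation}
\label{eqsemicont}
\De^-(K)\subset\De^-(K')\subset\De^+(K')\subset\De^+(K).
\end{equation}

(ii) Closedness follows from (i). Let $E_0$ be the set of $c$ such that some $A$ is balanced but not strictly balanced for $K+c$. For such $c$ and $A$, the image of $-c$ in the space $\R^A$ modulo constants lies on the boundary of the convex image of $K$. Hence $E_0$ is a closed null set. For $S\subset D$ let $E_S$ be the set of $c\notin E_0$ with $S\in\De^+(K+c)\setminus\De^-(K+c)$. It is Borel by \eqref{eqsemicont}. By Lebesgue's density theorem, it suffices to show that no point of $E_S$ is a density point of $E_S$.

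Let $c\in E_S$. Take a plan for $K+c$ whose final set $A_m\supset S$ is balanced, and hence strictly balanced. Then $m\ge1$. Fix $\theta\in(0,1)$ with $\theta t_m\le1/2$ and $t_1(1/\theta-\theta)\ge3$. For $0<\eta<1/2$ put $\ep_l=\eta\theta^{2l}$. Define $a\in\R^d$ by $a_i=\ep_l/\theta$ for the victims of step $l$, and $a_i=0$ on $A_m$. Then $0\le a_i\le\theta\ep_l$ on $A_l$. Put
\[
p_l=(t_l,\ z^l-t_la),\qquad (\tilde t_l,\tilde z^l)=(1-\ep_l)p_l.
\]
The points $p_{l-1}$ and $p_l-p_{l-1}$ lie in the convex cone $\{(t,tv):t\ge0,\ v\in K+c-a\}$. The increments of $(\tilde t_l,\tilde z^l)$ lie there too, because they equal $(1-\ep_l)(p_l-p_{l-1})+(\ep_{l-1}-\ep_l)p_{l-1}$. At $\tilde z^l$, the lag in $A_{l-1}$ of a survivor is at most
\[
(1-\ep_l)(1+t_m\theta\ep_l)\le1-\ep_l/2.
\]
Comparing a victim with a maximizer of $z^l$ in $A_l$, we see that its lag is at least
\[
(1-\ep_l)\big(1+t_1(1/\theta-\theta)\ep_l\big)\ge1+\ep_l/2.
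\]
We have thus obtained a strict plan for $K+c-a$. With the same times and controls, it remains strict if $c-a$ is changed by at most $\eta\theta^{2m}/(8t_m)$ in the sup-norm. For small $\eta$ the set $A_m$ also remains strictly balanced. So for all small $\eta$ there is a ball disjoint from $E_S$, with centre within $\eta$ of $c$ and radius proportional to $\eta$. Hence $c$ is not a density point.
\end{proof}

\subsection{The surviving strategies}

\begin{theorem}
\label{thsurvive}
(i) There is a constant $C$ such that w.h.p., uniformly over all policies, $\supp X_N(t)\in\De^+(K)$ for all $t\ge C\log N$.

(ii) For every $y\in|\De^-(K)|$ and $\ep>0$ there are a constant $C$ and policies under which, w.h.p., $X_N(t)$ is constant for $t\ge C\log N$ and satisfies $\dist(X_N(t),y)\le\ep$.
\end{theorem}

\begin{remark}
Say that strategy $j$ can be \emph{imposed} if under some policies the chain is w.h.p.\ absorbed at $e_j$. By the theorem, this is so if $\{j\}\in\De^-$. If $\{j\}\notin\De^+$, then $j$ dies w.h.p.\ whatever the principal does. These conditions depend neither on $\tau$ nor on the interior point $x$.
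\end{remark}

\begin{proof}
(i) Take $\ga$ and $\eta_0$ from Lemma \ref{lemplans}, and put $C=3d/\ga$. We work on the event of Lemma \ref{lemlog} with $\ep=\eta_0$. Let $t_1\log N<\dots<t_m\log N$ be the extinction times in $[0,C\log N]$. Let $A_l$ be the support after the $l$th extinction, and let $z^l=Z(t_l\log N)/\log N$.

Condition \eqref{eqplan1} holds by the convexity of $K$. By \eqref{eqloglaw}, at each step the lags of the survivors are at most $1+\eta_0$, and the lag of the victim is within $\eta_0$ of $1$. So this sequence is an $\eta_0$-plan in the sense of Subsection \ref{secplansaux}.

Suppose that $A_m$ is not balanced. Then no $A_l$ is balanced, and $m\le d-2$. Put $t_{m+1}=C$. For $0\le l\le m$, \eqref{eqloglaw} gives $\osc_{A_l}Z(t\log N)\le\frac32\log N$ at $t=t_l$ and $t=t_{l+1}$. By \eqref{eqgamma}, $t_{l+1}-t_l\le3/\ga$. Summing over $l$ gives $C\le3(d-1)/\ga$, a contradiction. Hence $A_m$ is balanced, and $A_m\in\De^+$ by Lemma \ref{lemplans}(iii). All later supports are subsets of $A_m$.

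(ii) Let $S=\supp y$. By Lemma \ref{lemplans}(i) there is a strict plan with $A_m=S$. Choose $\eta\in(0,1/3)$ so that its inequalities hold with the margin $3\eta$.

In each period, let the principal use the average over this period of the velocity of the path $z(t/\log N)\log N$. This average belongs to $K$. If $m\ge1$, we prolong the last segment so that it ends at a revision time, which changes $t_m$ and $z^m$ by $O(1/\log N)$. Then, for $t\le t_m\log N$,
\begin{equation}
\label{eqfollow}
Z(t)/\log N=z(t/\log N)+O(1/\log N).
\end{equation}

We work on the event of Lemma \ref{lemlog} with $\ep=\eta$, for large $N$, and show by induction that the support at time $t_l\log N$ is $A_l$. During step $l$ the support is contained in $A_{l-1}$. By the convexity of lags and \eqref{eqfollow}, the lag of $i\in A_l$ in the current support stays below $(1-2\eta)\log N$. So \eqref{eqloglaw} gives $N_i(t)\ge N^\eta$, and $i$ does not die. A victim still alive at the end of the step would have a lag of at least $(1+2\eta)\log N$, since all of $A_l$ is alive. This contradicts \eqref{eqloglaw}.

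At the end of the plan the chain is therefore at a point $y'$ with support $S$ and $Ny'_i\ge N^\eta$ for $i\in S$. In particular, $\dist(y',y)=O(\log N)$. The principal now applies the control of Lemma \ref{lemsteer}, which takes the kinetic solution from $y'$ to $y$ in time $O(\log N)$. By Lemma \ref{lemtrack} with $k=N^\eta/2$, the chain ends w.h.p.\ within $\ep$ of $y$. From then on she uses a payoff vector that is constant on $S$, and all the rates in \eqref{eqgen} vanish.
\end{proof}

\section{The long-run reward of a forward-looking principal}
\label{secvalue}

\subsection{Three ranges of horizons}

Let $B$ be a continuous function on $\Si_d\times U$, with sup-norm $\|B\|$. The optimal average reward over $n$ periods is
\[
W_n^N(y)=\sup\ \E_y\,\frac1n\sum_{k=0}^{n-1}B(X_N(k\tau),b_k),
\]
where the supremum is over all policies. Let $W_n(y)$ be the same quantity for \eqref{eqkin}. It is continuous in $y$. In the notation of \cite{Ko17} these are $V_n^N/(n\tau)$ and $V_n/(n\tau)$, with zero terminal payoff.

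For a complex $\De$ define
\[
\la(\De)=\lim_{n\to\infty}\max_{y\in|\De|}W_n(y)=\inf_n\max_{y\in|\De|}W_n(y),
\]
\[
\rho(\De)=\max\{B(y,b):\ y\in|\De|,\ R(b)\text{ is constant on }\supp y\}.
\]
The limit exists and equals the infimum because $n\max_{|\De|}W_n$ is subadditive. The number $\rho(\De)$ is the best reward at a rest point of \eqref{eqkin} in $|\De|$. For the empty complex both numbers are $-\infty$.

\begin{theorem}
\label{thvalue}
Write $W_n^N=W_n^N(x(N))$ and $\De^\pm=\De^\pm(K)$.

(i) If $n_N\tau\le(\log N)/(2M)$, then $W^N_{n_N}-W_{n_N}(x(N))\to0$.

(ii) If $n_N/\log N\to\infty$ and $(\log n_N)/N\to0$, then
\[
\la(\De^-)\le\liminf_{N\to\infty}W_{n_N}^N\le\limsup_{N\to\infty}W_{n_N}^N\le\la(\De^+).
\]

(iii) If the horizon tends to infinity first, then
\[
\rho(\De^-)\le\liminf_{N\to\infty}\liminf_{n\to\infty}W_n^N\le\limsup_{N\to\infty}\limsup_{n\to\infty}W_n^N\le\rho(\De^+).
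\]

(iv) If $B$ is convex in its first variable, then for every complex $\De$
\begin{equation}
\label{eqconvex}
\la(\De)=\rho(\De)=\max_{j:\{j\}\in\De}\ \max_bB(e_j,b),
\end{equation}
and (ii) holds without the restriction $(\log n_N)/N\to0$.

For regular $K$ the lower and upper bounds coincide.
\end{theorem}

\begin{remark}
The two long-run limits can differ. Let $d=2$, $U=[-1,1]$, $R(b)=(b,0)$ and $B=b^2x_1x_2$. Then $|\De^\pm|=\Si_2$ and $\rho=0$, while alternating $b=\pm1$ shows that $\la>0$.
\end{remark}

\begin{proof}
(i) Under any controls, the kinetic solution satisfies $x_i(t)\ge x_i(0)e^{-Mt}\ge x_i(0)N^{-1/2}$ for $t\le(\log N)/(2M)$. Apply Lemma \ref{lemtrack} with $k$ of order $\sqrt N$. Uniformly over policies, the expected average reward differs by $o(1)$ from that of the kinetic solution driven by the same controls. The latter is at most $W_{n_N}(x(N))$, with equality for an optimal open-loop sequence.

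(ii) \emph{Upper bound.} For fixed $n$ we have $W_n^N(y)\le W_n(y)+o(1)$, uniformly in $y$. This is the finite-horizon law of large numbers of \cite{Ko17}. To see it directly, note that the drift of $X_N$ is the right-hand side of the equation in \eqref{eqkin}, and its martingale part has second moment $O(1/N)$ on $[0,n\tau]$. By the inequalities of Doob and Gronwall, $X_N$ is within $O(N^{-1/2})$ in $L^2$ of the kinetic solution driven by the same controls.

Discard the first $O(\log N)$ periods and cut the rest into blocks of $n$ periods. By Theorem \ref{thsurvive}(i), w.h.p.\ all the blocks start in $|\De^+|$. Hence $\limsup_NW_{n_N}^N\le\max_{|\De^+|}W_n$, and we let $n\to\infty$.

\emph{Lower bound.} We may assume that $\De^-\ne\emptyset$ and, after subtracting a constant from $B$, that $\la(\De^-)=0$. Take $S\in\De^-$, $Q$ and $C$ from Lemma \ref{lemcycle}. By Lemma \ref{lemsteer} there is an integer $p$ such that every point within distance $1$ of $Q$ can be steered to every point of $Q$ in exactly $p$ periods. Fix a kinetic trajectory of $L$ periods from a point $y\in Q$ to a point of $Q$, with total reward at least $-C$.

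By Theorem \ref{thsurvive}(ii), the principal can bring the chain w.h.p.\ within distance $1$ of $Q$ in $O(\log N)$ periods. She then plays in rounds of $p+L$ periods. In each round she observes the state, applies the controls that would steer the kinetic solution from it to $y$, and then applies the controls of the fixed trajectory.

The coordinates in $S$ of these kinetic solutions are bounded below independently of $N$. So Lemma \ref{lemtrack} applies with $k$ of order $N$. Take $\ep$ in that lemma so small that a displacement by $2\ep$ changes $B$ by at most $1/L$. Then, except with conditional probability at most $2de^{-cN}$ for some $c>0$, a round ends within distance $1$ of $Q$ and earns at least $-C-1-p\|B\|$. Since $n_Ne^{-cN}\to0$, all the rounds succeed w.h.p., and
\[
\liminf_{N\to\infty}W_{n_N}^N\ge-\frac{C+1+p\|B\|}{p+L}.
\]
Here $L$ is arbitrarily large, while $C$ and $p$ do not depend on $L$.

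(iii) Let $(y,b)$ attain $\rho(\De^-)$. The principal brings the chain close to $y$ by Theorem \ref{thsurvive}(ii), and then uses $b$ for ever. The chain no longer moves, which gives the lower bound.

For the upper bound fix $N$ and $\ep>0$. Let $q(y,b)$ be the probability that the support shrinks during one period started at $y$ under $b$. It is continuous in $b$. It is positive if $R(b)$ is not constant on $\supp y$, because then a worst strategy loses players at a positive rate and gains none. The pairs $(y,b)$ with $y$ a state of the chain in $|\De^+|$ and $B(y,b)\ge\rho(\De^+)+\ep$ form a compact set. On this set $q$ is positive, so $q\ge q_0>0$. The support shrinks at most $d-1$ times. Hence, under any policy, the expected number of periods with such pairs is at most $d/q_0$. Therefore
\[
\limsup_{n\to\infty}W_n^N\le\rho(\De^+)+\ep+2\|B\|\pi_N,
\]
where $\pi_N\to0$ bounds the exceptional probability in Theorem \ref{thsurvive}(i).

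(iv) By convexity, $B(y,b)\le\max_{j\in\supp y}B(e_j,b)$. Also, each $e_j$ is a rest point for every $b$. This gives \eqref{eqconvex}. The upper bound in (ii) did not use the restriction on $\log n_N$. For the lower bound, the principal imposes a maximizing $j$ and then uses a maximizing $b$.
\end{proof}

\subsection{Comparison with the kinetic model}

Let $\De_0$ be the complex of nonempty sets $S$ for which some $v\in K$ satisfies $v_i=\max_{k\in D}v_k$ for all $i\in S$.

\begin{theorem}
\label{thkin}
We have $\De_0\subset\De^+(K)$. For every interior point $x$,
\[
\limsup_{n\to\infty}W_n(x)\le\la(\De_0).
\]
\end{theorem}

\begin{proof}
For $v\in K$, the set $A$ of its maximizers is balanced. It is the final set of the empty plan if $A=D$. Otherwise it is the final set of the one-step plan $z^1=t_1v$ with large $t_1$.

By compactness there is $c>0$ with $\max_{i\in S}h_i^D(v)\ge c$ for all $v\in K$ and all nonempty $S\notin\De_0$. Since $Z(t)/t\in K$, formula \eqref{eqkin} gives $\min_{i\in S}x_i(t)\le Ce^{-ct}$ for these $S$, where $C=1/\min_ix_i$. So $\{i:x_i(t)>Ce^{-ct}\}\in\De_0$ for large $t$, and $x(t)$ approaches $|\De_0|$ uniformly over controls. Cutting the trajectory into blocks of $k$ periods and using the continuity of $W_k$, we get $\limsup_nW_n(x)\le\max_{|\De_0|}W_k$ for every $k$.
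\end{proof}

Thus, for regular $K$ and the horizons of Theorem \ref{thvalue}(ii), a finite population is asymptotically at least as profitable for the principal as the kinetic one. In the example of Subsection \ref{secinformal} with $B=x_2$, the two values are $1$ and $0$.

\subsection{Weak mean-field dependence}

\begin{theorem}
\label{thweak}
Let $K$ be regular, with complex $\De$. There is $\eta>0$ with the following property. Replace $R(b)$ in \eqref{eqgen} by a continuous function $\tilde R(x,b)$ that is Lipschitz in $x$ uniformly in $b$ and satisfies $|\tilde R_i(x,b)-R_i(b)|\le\eta$. Then Theorem \ref{thsurvive}(i) still holds with the complex $\De$, and $j$ can be imposed if and only if $\{j\}\in\De$. If $B$ is convex in its first variable and $n_N/\log N\to\infty$, then $W^N_{n_N}$ converges to the right-hand side of \eqref{eqconvex}.
\end{theorem}

\begin{proof}
Lemma \ref{lemlog} covers such payoffs. If $\eta\le\eta_0$, the extinctions still produce an $\eta_0$-plan, so the proof of Theorem \ref{thsurvive}(i) is unchanged.

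For each $\{j\}\in\De$ fix a strict plan with final set $\{j\}$, and use the same open-loop controls as in the proof of Theorem \ref{thsurvive}(ii). The error in \eqref{eqfollow} increases by at most $\eta t_m$. For small $\eta$ this is absorbed by the margin of the plan, so $j$ is imposed. The last claim follows from these two facts and the inequality $B(y,b)\le\max_{j\in\supp y}B(e_j,b)$.
\end{proof}

\section{Imposing a single strategy}
\label{secsingle}

\subsection{One instrument: inspection and corruption}

\begin{lemma}
\label{lemtwo}
Let $u,v\in K$. If every $k\ne j$ satisfies $u_k<u_j$ or $v_k<v_j$, then $\{j\}\in\De^-(K)$.
\end{lemma}

\begin{proof}
Let $A_1=\{k:u_k\ge u_j\}$. Choose $t>0$ with $t\,h_j^D(u)<1<t\,h_k^D(u)$ for all $k\notin A_1$, and put $z^1=tu$. On $A_1$ the vector $v$ has its unique maximum at $j$. So $z^2=z^1+sv$ and $A_2=\{j\}$ complete a strict plan for large $s$. A step without victims is omitted.
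\end{proof}

\begin{theorem}
\label{thone}
Let $K$ be the segment $[u,v]$, where each of $u$ and $v$ has distinct coordinates. The following are equivalent: (a) $\{j\}\in\De^-$; (b) $j$ can be imposed; (c) $\{j\}\in\De^+$; (d) no $k$ satisfies both $u_k>u_j$ and $v_k>v_j$.
\end{theorem}

\begin{proof}
Lemma \ref{lemtwo} gives (d)$\Rightarrow$(a), and Theorem \ref{thsurvive} gives (a)$\Rightarrow$(b)$\Rightarrow$(c). Suppose that $k$ violates (d), and consider any plan with $j\in A_m$. Then $z_k^l>z_j^l$ for $l\ge1$, so the lag of $k$ is less than $1$ at every step. Thus $A_m$ contains both $j$ and $k$ and is not balanced. So (c) fails.
\end{proof}

Consider the inspection game of \cite{KoPaYa} and \cite[Section 2.2]{Ko17}, with a detection probability $p=p(b)\in[p_0,p_1]$ that is the same for all the players:
\[
R_j(b)=r+(1-p)r_j-pf(r_j),\qquad r_1<\dots<r_d.
\]
Here $r$ is the legal income, $r_j$ is the undeclared profit and $f$ is the fine. The corruption model of \cite{Ko17} has the same payoff differences. Suppose that $R_j$ is strictly increasing in $j$ at $p=p_0$ and strictly decreasing at $p=p_1$. By Theorem \ref{thone}, the inspector can impose \emph{every} level $r_j$, by a lax phase followed by a severe one.

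If $f$ is strictly concave, then $R_j$ is strictly convex in $r_j$ for $p>0$. So only the levels $r_1$ and $r_d$ appear in $\De_0$, and in the kinetic model every intermediate level vanishes under every control. For $B=x_j$ with $1<j<d$ we obtain
\[
\lim_{n\to\infty}\lim_{N\to\infty}W_n^N=0,\qquad
\lim_{N\to\infty}W^N_{n_N}=1\quad\text{whenever } n_N/\log N\to\infty.
\]

\subsection{Many instruments}

Two steps do not always suffice. Let $K$ be the convex hull of $v^1,\dots,v^{d-1}$, where
\[
v^k_i=6d\ \ (i<k),\qquad v^k_k=-1,\qquad v^k_i=\frac1{2d}\ \ (k<i<d),\qquad v^k_d=0.
\]
The points $z^l=2(v^1+\dots+v^l)$ and the sets $A_l=\{l+1,\dots,d\}$ form a strict plan ending in $\{d\}$. In any plan ending in $\{d\}$, a victim $i$ of step $l$ has $z_i^l\le z_d^l=0$. Since $v_i+3d\,v_k>0$ on $K$ for $i<k<d$, each step has only one victim. So all $d-1$ steps are needed.

The following lemma gives an obstruction that is not a dominance relation.

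\begin{lemma}
\label{lemcolour}
Let $\mathcal H$ be a hypergraph on $\{1,\dots,d-1\}$ with edges of size two or three. Let $L\ge1$ and $\de=1/(50(L+1))$. Suppose that every $v\in K$ satisfies
\[
v_d=0,\qquad -\de\le v_i\le L\ \ (i<d),\qquad \sum_{i\in e}v_i\ge\frac12\ \ (e\in\mathcal H).
\]
If $\{d\}\in\De^+(K)$, then the vertices of $\mathcal H$ can be coloured in two colours with no monochromatic edge.
\end{lemma}

\begin{proof}
By Lemma \ref{lemplans}(ii) there is a tight plan with $A_m\ni d$ balanced. Along it $z_d(t)=0$, and the lag of $d$ is at most $1$. Hence $z_i(t)\le1$ for every $i$ not yet removed, and a victim has $z_i\le0$ at the time of its removal. Let $T=\min(7,t_m)$. Colour a vertex black if it is removed by time $T$, and white otherwise.

The first removal, if there is one, needs a time $t_1\ge1/(L+1)$. Each edge contains a vertex $i$ with $z_i(t_1)\ge t_1/6$. For $t_1\le t\le T$ this vertex has
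\[
z_i(t)\ge\frac1{6(L+1)}-7\de>0,
\]
so it is white. Thus no edge is black.

If $T=t_m$, the white vertices lie in $A_m$. Some $v\in K$ vanishes on $A_m$, so no edge is white. If $T=7<t_m$, a white edge $e$ would satisfy $7/2\le\sum_{i\in e}z_i(7)\le3$, which is impossible.
\end{proof}

For example, let $\de=1/100$, and let $K$ be the triangle with vertices $(-\de,1,1,0)$, $(1,-\de,1,0)$ and $(1,1,-\de,0)$. No pure strategy dominates strategy $4$. It nevertheless dies w.h.p.\ under every policy, because the complete graph on three vertices is not two-colourable. So Theorem \ref{thone} does not extend to two-dimensional $K$.

\begin{theorem}
\label{thhard}
Let the input be a polytope $U$ given by rational linear inequalities, a rational affine map $R$, and a strategy $j$. Each of the problems ``$\{j\}\in\De^-(K)$?'' and ``$\{j\}\in\De^+(K)$?'' is NP-complete. Moreover, it is NP-hard to distinguish the inputs for which $j$ can be imposed from those for which $j$ dies w.h.p.\ under every policy.
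\end{theorem}

\begin{proof}
Let $U=\{b:Pb\le g\}$. A certificate consists of the sets $A_l$ and of an index $k_l\in A_l$ that is to maximize $z^l$ over $A_{l-1}$. Use the unknowns $s_l=t_l-t_{l-1}\ge0$ and $w_l=s_lb_l$, where $b_l$ is the control at step $l$. Since $U$ is bounded, the admissible pairs are exactly those with $Pw_l\le s_lg$. The points $z^l$ are linear in these unknowns. So the existence of a plan, or of a strict plan, with the given certificate is a system of weak and strict linear inequalities, which is decidable in polynomial time. For $\De^+$ we also check that $A_m$ contains $j$ and is balanced, which is again a linear program. For $\De^-$ we may require $A_m=\{j\}$, by Lemma \ref{lemplans}(i). Thus both problems belong to NP.

Two-colourability of hypergraphs with edges of size two or three is NP-complete (Lov\'asz; see \cite[problem SP4]{GaJo}). Take such a hypergraph on $\{1,\dots,d-1\}$, with $L\ge1$ edges. Let the principal divide one unit of subsidy within each edge:
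\[
U=\Big\{(b_{e,i})_{i\in e}:\ b_{e,i}\ge0,\ \sum_{i\in e}b_{e,i}=1\text{ for all }e\Big\},
\]
\[
R_d=0,\qquad R_i(b)=-\de+\sum_{e\ni i}b_{e,i}\quad(i<d),\qquad \de=\frac1{50(L+1)}.
\]
The assumptions of Lemma \ref{lemcolour} hold. So if there is no two-colouring, then $\{d\}\notin\De^+$.

If there is a two-colouring, give the subsidy of each edge to one of its white vertices. This yields $u\in K$ with $u_i=-\de<u_d$ for all black $i$. Exchanging the colours yields $v\in K$ with $v_i<v_d$ for all white $i$. By Lemma \ref{lemtwo}, $\{d\}\in\De^-$. Theorem \ref{thsurvive} completes the proof.
\end{proof}

\section{Appendix}

\subsection{Auxiliary facts on plans}
\label{secplansaux}

Let $K_\eta=K+[-\eta,\eta]^d$. By compactness there is $\ga\in(0,1]$ such that
\begin{equation}
\label{eqgamma}
\osc_Av\ge\ga\quad\text{for all } v\in K_{\ga/2}\text{ and all sets } A \text{ not balanced for } K.
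\end{equation}
An \emph{$\eta$-plan} is defined like a plan, with two changes. In \eqref{eqplan1} we replace $K$ by $K_\eta$. In \eqref{eqplan2} we require the lags of the survivors to be at most $1+\eta$, and those of the victims to lie in $[1-\eta,1+\eta]$.

\begin{lemma}
\label{lemplans}
(i) Every $S\in\De^-(K)$ is strictly balanced and is the final set of a strict plan.

(ii) For every plan there is a tight plan with the same final set.

(iii) There is $\eta_0\in(0,\ga/2]$ such that, if the final set of an $\eta_0$-plan is balanced for $K$, then it belongs to $\De^+(K)$.

(iv) If $K'\subset K_{\eta_0}$ is compact and convex, then $\De^+(K')\subset\De^+(K)$.
\end{lemma}

\begin{proof}
(i) Take a strict plan with $A_m\supset S$ strictly balanced. Then $S$ is strictly balanced too. If $A_m\ne S$, add a long step to a point that, up to a constant, equals $0$ on $S$ and $-2$ on $A_m\setminus S$.

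(ii) For a victim $i$ of step $l$, let $s_i$ be the last time in $[t_{l-1},t_l]$ at which $h_i^{A_{l-1}}(z(t))\le1$. By convexity this lag is at most $1$ before $s_i$. It equals $1$ at $s_i$ and exceeds $1$ afterwards. Subdivide the step, removing each victim $i$ at time $s_i$. A removed strategy is not a maximizer over $A_{l-1}$ during the rest of the step. So the lags of the other strategies do not change, and the new plan is tight.

(iii) Consider an $\eta$-plan with $\eta\le\ga/2$ whose final set is balanced, and cut it at its first balanced set. At both ends of step $l$ we have $\osc_{A_{l-1}}z\le1+\eta\le3/2$. By \eqref{eqgamma}, each remaining step lasts at most $3/\ga$. So the times and points of these shortened $\eta$-plans lie in a fixed compact set.

If a given chain of sets occurs in shortened $\eta$-plans for arbitrarily small $\eta$, then passing to a limit gives a plan for $K$ with this chain. There are finitely many chains, so for small $\eta_0$ no other chains occur. The first balanced set of an $\eta_0$-plan is then in $\De^+(K)$, and so are its nonempty subsets.

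(iv) A tight plan for $K'$ is an $\eta_0$-plan. By \eqref{eqgamma}, a set balanced for $K'$ is balanced for $K$. Now apply (ii) and (iii).
\end{proof}

\subsection{A law of large numbers on the logarithmic scale}

In this subsection the payoffs may be any continuous functions $R_i(x,b)$ that are Lipschitz in $x$ uniformly in $b$, with $|R_i-R_j|\le M$. We put $Z(t)=\int_0^tR(X_N(s),b(s))\,ds$.

The number $N_i$ increases by one at the rate $N_i\be_i$ and decreases by one at the rate $N_i\al_i$, where
\[
\be_i=\sum_jx_j(R_i-R_j)^+,\qquad \al_i=\sum_jx_j(R_j-R_i)^+,\qquad \al_i+\be_i\le M.
\]
The processes $G_i(t)=\int_0^t(\be_i-\al_i)\,ds$ satisfy $G_i-G_k=Z_i-Z_k$. Let $A(t-)$ be the support of $X_N$ just before time $t$, with $A(0-)=D$, and let $\log^+n=\log\max(n,1)$.

\begin{lemma}
\label{lemlog}
Let $C,\ep>0$. Then w.h.p., uniformly over all policies,
\begin{equation}
\label{eqloglaw}
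\left|h_i^{A(t-)}(Z(t))+\log^+N_i(t)-\log N\right|\le\ep\log N
\end{equation}
for all $t\le C\log N$ and all $i\in A(t-)$.
\end{lemma}

\begin{proof}
Let $T=C\log N$, and let $\zeta_i$ be the extinction time of $i$. The largest of the numbers $N_k$ lies between $N/d$ and $N$. So it suffices to show that, for each $i$,
\begin{equation}
\label{eqlogaim}
\E\sup_{t\le T\wedge\zeta_i}\left|\log^+N_i(t)-\log N-G_i(t)\right|=o(T)
\end{equation}
uniformly over policies.

Let $H(n)=1+1/2+\dots+1/n$ and $H(0)=0$. Then $|H(n)-\log^+n|\le1$ and $H(N_i(0))=\log N+O(1)$. Before $\zeta_i$, the drift of $H(N_i)$ is $\be_i-\al_i-\be_i/(N_i+1)$. Hence
\[
H(N_i(t))-H(N_i(0))-G_i(t\wedge\zeta_i)+I(t),\qquad I(t)=\int_0^{t\wedge\zeta_i}\frac{\be_i}{N_i+1}\,ds,
\]
is a martingale. Its predictable quadratic variation is at most $Mt$. By Doob's inequality, the mean of its maximal absolute value on $[0,T]$ is $O(\sqrt T)$. It remains to prove that $\E I(T)=o(T)$.

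Fix an integer $k\ge2$. The times at which $N_i\ge k$ contribute at most $MT/k$ to $I(T)$. At the other times we use $\be_i/(N_i+1)\le N_i\be_i$. So their expected contribution is at most the expected number of upward jumps from the levels $1,\dots,k-1$. The number of these jumps exceeds the number of downward jumps from the levels $2,\dots,k$ by at most $k$. Therefore
\begin{equation}
\label{eqI}
\E I(T)\le\frac{MT}{k}+k+k\,\E\int_0^T\al_i\1_{\{1\le N_i\le k\}}\,ds.
\end{equation}

Fix $\theta\in(0,\tau)$. Call a time \emph{dangerous} if $1\le N_i\le k$, $\al_i\ge\theta$, and the next revision is at least $\theta$ away. We claim that, given the past up to the first dangerous time of a period, strategy $i$ dies in this period with probability at least some $q=q(k,\theta)>0$, for all large $N$.

Within the period $b$ is fixed, and $\al_i$ is a Lipschitz function of $X_N$. The chain makes jumps of size $2/N$ at a total rate at most $MN$. So there is $s\in(0,\theta)$, independent of $N$, such that $\al_i$ stays above $\theta/2$ for the next $s$ units of time with conditional probability $1-o(1)$, uniformly in the state and the control.

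As long as $1\le N_i\le k$ and $\al_i\ge\theta/2$, the chain can be constructed by thinning from two independent Poisson processes, of rates $kM$ and $\theta/2$, and further independent clocks. In this construction every upward jump of $N_i$ is a point of the first process, and every point of the second is a downward jump of $N_i$. With a positive probability $2q$, independent of $N$, the first process has no points during the time $s$ and the second has at least $k$. If in addition $\al_i$ stays above $\theta/2$, then $i$ dies. This proves the claim.

Strategy $i$ dies at most once, so the expected number of periods containing a dangerous time is at most $1/q$. In the other periods the integrand in \eqref{eqI} is below $\theta$, except possibly during the last $\theta$ units of time. Thus
\[
\E\int_0^T\al_i\1_{\{1\le N_i\le k\}}\,ds\le\theta T+M\theta\Big(\frac T\tau+1\Big)+\frac{M\tau}{q}.
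\]
Consequently $\limsup_N\sup\E I(T)/T\le M/k+k\theta(1+M/\tau)$, where the supremum is over policies. Letting $\theta\to0$ and then $k\to\infty$ proves \eqref{eqlogaim}.
\end{proof}

\begin{remark}
\label{remcont}
The lemma needs $\tau>0$. Let $d=2$ and $R(b)=(b,0)$, $b\in[-1,1]$. Suppose that the principal reacts to each jump, using $b=-1$ when $N_1\ge2$ and $b=1$ when $N_1=1$. Then strategy $1$ never dies. After a time of order $\log N$, the number $N_1$ alternates between $1$ and $2$, with mean holding times close to $1$ and $1/2$. So $Z_1-Z_2$ grows at an average rate close to $1/3$ while $N_1$ stays bounded, and \eqref{eqloglaw} fails.
\end{remark}

\subsection{Steering and tracking inside a face}

We return to payoffs $R(b)$.

\begin{lemma}
\label{lemsteer}
Let $S$ be strictly balanced with constant $r$, and let $y,y'$ have support $S$. For every positive integer $p\ge\dist(y',y)/(r\tau)$, some constant control takes the kinetic solution from $y'$ to $y$ in $p$ periods. On the way, $x_i(t)\ge\min(y_i,y'_i)$.
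\end{lemma}

\begin{proof}
Use $v\in K$ equal on $S$, up to a constant, to $(\log y-\log y')/(p\tau)$. By \eqref{eqkin}, $x_i(sp\tau)$ is proportional to $(y_i')^{1-s}y_i^s$ for $s\in[0,1]$. The sum of these numbers is at most $1$ by H\"older's inequality.
\end{proof}

\begin{lemma}
\label{lemtrack}
Let the chain start at any state with support $S$, under any policy. Let $x(t)$ be the kinetic solution with the same initial point, driven by the controls actually used. Suppose that $k\ge2$ and that surely $Nx_i(t)\ge2k$ for $i\in S$ and $t\le T$. Then for $0<\ep\le1/4$,
\[
\mathbf P\Big(\sup_{t\le T}\dist(X_N(t),x(t))>2\ep\Big)\le2d\exp\Big(-\frac{\ep^2k}{64M(T+1)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first time at which $N_i<k$ for some $i\in S$. For $t\le\sigma$ put $Y_i(t)=\log(N_i(t)/N_i(0))-G_i(t)$. For $n\ge k$ and $1\le|a|\le k$, Taylor's formula and the bound $(1-1/n)^{-n-2}\le16$ give
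\[
\left|(1\pm1/n)^a-1\mp a/n\right|\le16a^2/n^2.
\]
Hence $\exp(aY_i(t)-16Ma^2t/k)$, stopped at $\sigma$, is a supermartingale. Take $|a|=\ep k/(32M(T+1))$. If this number is less than $1$, the asserted bound exceeds $1$. Otherwise the maximal inequality shows that, outside an event of the asserted probability, $|Y_i(t)|\le\ep$ for all $i\in S$ and $t\le T\wedge\sigma$.

By \eqref{eqkin}, $\log(N_i(t)/(Nx_i(t)))-Y_i(t)$ does not depend on $i\in S$. So $\dist(X_N(t),x(t))\le2\ep\le1/2$ for $t\le T\wedge\sigma$. This implies $N_i(t)\ge e^{-1/2}Nx_i(t)>k$ at these times, and hence $\sigma>T$.
\end{proof}

\subsection{Nearly optimal recurrent trajectories}

By the total reward of a kinetic trajectory we mean the sum of $B(x(k\tau),b_k)$ over its periods.

\begin{lemma}
\label{lemcycle}
Let $\De$ be a nonempty complex with $\la(\De)=0$. There are a set $S\in\De$, a compact set $Q$ of distributions with support $S$, and a constant $C$, such that arbitrarily long kinetic trajectories begin and end in $Q$ and have total reward at least $-C$.
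\end{lemma}

\begin{proof}
Write $\la(S)$ for the value of $\la$ on the complex of all nonempty subsets of $S$. Then $\la(\De)=\max_{S\in\De}\la(S)$. Choose a minimal $S\in\De$ with $\la(S)=0$. If $S=\{j\}$, take $Q=\{e_j\}$ and a control maximizing $B(e_j,\cdot)$.

Otherwise, minimality gives an integer $n$ with $W_n<0$ on the relative boundary of the face of $S$. By continuity there are $c>0$ and a compact subset $Q$ of the relative interior such that $nW_n\le-c$ on the rest of the face.

Since $\la(S)$ is an infimum, for every $p$ the closed face contains a trajectory of $pn$ periods with nonnegative total reward. Cut it into $p$ blocks of $n$ periods. Each block earns at most $C=n\|B\|$, and a block starting outside $Q$ earns at most $-c$. So at least $pc/(c+C)$ blocks start in $Q$. Keep the part of the trajectory from the start of the first such block to the start of the last one. Its length tends to infinity with $p$. All the discarded blocks but one have negative rewards, so its total reward is at least $-C$.
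\end{proof}

\end{document}
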